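# Structure of the Duality Gap in the k-Median Problem: When It Vanishes and How Many Extra Medians Close It

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the distance matrices for which the strong linear programming relaxation of the k-median problem has an integer optimal solution for all demands, all sets of candidate sites and all k. There are two kinds of obstruction, and both can be detected in polynomial time. We then ask how many additional medians bring the cost down to the lower bound for k medians. On any minor-closed class of graphs, with arbitrary lengths and demands, the worst-case number is bounded, logarithmic, or at least linear in k. For the stronger bound obtained by dualizing only the cardinality constraint, it is O(1), Θ(log k), Θ(√k) or Θ(k). We determine which case holds for each class.

## 1. Introduction

Let I be a set of n points with distances $c_{ij}$, where $c_{ii}=0$ and $c_{ij}>0$ for $i\ne j$. Point i has a demand $w_i\ge0$. For a nonempty set S of medians, write

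$$c(i,S)=\min_{j\in S}c_{ij},\qquad f(S)=\sum_i w_i\,c(i,S).$$

Given candidate sites $J\subseteq I$ and an integer $1\le k\le|J|$, the k-median problem is to minimize $f(S)$ over the k-subsets of J.

**Integer Program Formulation :**

$$Z_{IP}(k)=\min\sum_{i\in I}\sum_{j\in J}w_ic_{ij}x_{ij}$$

subject to

$$\sum_{j}x_{ij}=1,\qquad \sum_jy_j=k,\qquad 0\le x_{ij}\le y_j\le1,\qquad x,y\text{ integral.}$$

Without integrality we obtain the strong relaxation, with value $Z_{LP}(k)$. Dualizing only the cardinality constraint gives

$$Z_{LR}(k)=\max_{\lambda\ge0}\ \min_{\emptyset\ne S\subseteq J}\{f(S)+\lambda(|S|-k)\}.$$

By linear programming duality, $Z_{LR}(k)$ is the least expected cost of a random nonempty set of sites with expected size at most k. Hence $Z_{LP}\le Z_{LR}\le Z_{IP}$.

Ahn et al. [2] gave a probabilistic explanation of the strength of $Z_{LP}$. Ahn [1] sought a structural one. He exhibited gaps on trees and triangulated graphs, and left open which conditions on the distance matrix guarantee an integer optimum. Theorem 3 answers this question when the guarantee must hold for all w, J and k.

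Partial answers were known. Paths and cycles have no gap (see [1]), and Peters and Lackner [18] treat circularly ordered preferences. De Vries, Posner and Vohra [10] describe the trees on which an integer optimum is guaranteed. Baïou and Barahona [4] study a different question, the integrality of the whole polytope when assignments are restricted to the arcs of a digraph. Our proof adapts Berge's bicoloring and recoloring arguments for balanced matrices [5].

When there is a gap, it can be measured by the least t with $Z_{IP}(k+t)\le Z_{LP}(k)$. Li and Svensson [14] showed the importance of such an additive surplus. In general metrics a constant surplus brings the cost within a factor below 2 of $Z_{LP}$ [7], and a factor $1+2/e+\varepsilon$ is obtained in [17]. We ask for the factor 1. Theorems 8 and 9 classify all minor-closed classes by the surplus needed to reach $Z_{LR}$ and $Z_{LP}$, respectively.

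The closest earlier result is due to Mestre [16]. He bounded the gap of partial covering with a totally balanced matrix and gave nearly matching examples. His theorem contains in substance the logarithmic upper bound for trees, which we do not claim as new. Mixing two Lagrangian solutions goes back to Jain and Vazirani [12], and its limitations in general metrics are studied in [11]. Contracting Voronoi cells in order to apply separator theorems is a device of Cohen-Addad, Klein and Mathieu [8]. We do not determine the worst ratio $Z_{IP}/Z_{LP}$ in general metrics.

## 2. Structural Analysis

A *ball* is a set $D(i,r)=\{j\in I:c_{ij}\le r\}$ with $r\ge0$. Extend y by zero outside J, and write $y(D)=\sum_{j\in D}y_j$. For fixed y, the best fractional assignment of point i costs

$$c(i,y)=\int_0^\infty\bigl(1-y(D(i,r))\bigr)^+dr .\tag{1}$$

For a random nonempty set S,

$$E\,c(i,S)=\int_0^\infty \Pr[S\cap D(i,r)=\emptyset]\,dr .\tag{2}$$

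Up to and including Theorem 3, we assume neither symmetry nor the triangle inequality.

**Definition 1 :**

The matrix c is *exact* if $Z_{IP}(k)=Z_{LP}(k)$ for all w, J and k.

For $U\subseteq I$, the *pair graph* $P(U)$ has vertex set U. Two points u, v are adjacent if some ball meets U in exactly $\{u,v\}$. The center of this ball need not belong to U.

The set U is a *claw* if $|U|=4$ and $P(U)$ has a vertex of degree 3. It is an *odd ring with an outsider* if $P(U)$ contains an odd cycle through all its vertices but one.

A *split* of U for a family of sets is a partition of U into two parts, possibly empty, such that every member of the family containing at least two points of U meets both parts. The split is *equal* if the parts have the same size.

**Lemma 1 :**

If c has no claw and no odd ring with an outsider, then every set U of even size has an equal split for the family of balls.

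**Proof :**

If $U'\subseteq U$, an edge of $P(U)$ with both ends in $U'$ is also an edge of $P(U')$. Thus a vertex of degree at least 3 in $P(U)$ would give a claw. An odd cycle would omit a point of U, since $|U|$ is even, and would give an odd ring with an outsider. The components of $P(U)$ are therefore paths and even cycles.

We use induction on $|U|$, the empty set being trivial. Choose two points u, v as follows.

(i) If $P(U)$ has no edge, choose them arbitrarily.

(ii) If some path component has an edge, let u be an end of it and v its neighbor.

(iii) Otherwise let u, v be adjacent on a cycle.

Take an equal split of $U'=U\setminus\{u,v\}$. We can put u and v in opposite parts so that every edge between $\{u,v\}$ and $U'$ has its ends in opposite parts. In cases (i) and (ii) there is at most one such edge. In case (iii), the rest of the cycle is a path of $P(U')$ with an even number of vertices. Its vertices alternate between the parts, so its ends lie in opposite parts, as required.

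Now let a ball contain at least two points of U. Either it contains two points of $U'$, or it contains u and v, or its intersection with U is an edge between $\{u,v\}$ and $U'$. In each case it meets both parts. //

**Lemma 2 :**

Let $\mathcal D$ be a family of subsets of I, and let $y\in[0,1]^I$ be rational.

(a) If every set has a split for $\mathcal D$, there is a random set S with

$$\Pr[j\in S]=y_j\quad(j\in I),\qquad \Pr[S\cap D\neq\emptyset]=\min\{1,y(D)\}\quad(D\in\mathcal D).\tag{3}$$

(b) If every set of even size has an equal split for $\mathcal D$, and $y(I)=k$ is an integer, there is a random k-set S satisfying (3).

**Proof :**

Let N be a common denominator of the $y_j$. Consider lists $S_1,\dots,S_N$ in which each j belongs to exactly $Ny_j$ sets. In case (b), require also that every set have size k. Such a list exists: write down $Ny_j$ consecutive copies of each j and deal them out cyclically.

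Choose a list maximizing the number of pairs $(a,D)$ with $D\in\mathcal D$ and $S_a\cap D\ne\emptyset$. Suppose that some $D_0\in\mathcal D$ misses $S_a$ and contains two points of $S_b$. Put $K=S_a\cap S_b$, and let U be the symmetric difference of $S_a$ and $S_b$. Take a split $U_1,U_2$ of U. In case (b), $|U|$ is even and we take an equal split. Replacing $S_a,S_b$ by $K\cup U_1,K\cup U_2$ gives another admissible list.

A member of $\mathcal D$ meeting K meets both new sets. Any other member D meets $\min\{2,|D\cap U|\}$ of them, which is at least as many as before. For $D_0$ the number rises from one to two, contradicting maximality.

Hence each D either meets every set in the list or contains at most one point of each. A uniformly chosen set from the list satisfies (3). //

**Theorem 3 :**

A distance matrix is exact if and only if it has no claw and no odd ring with an outsider. This can be tested in polynomial time.

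**Proof :**

Suppose there is no obstruction, and fix w, J and k. Let y come from an optimal vertex of the relaxation, so that y is rational. Lemmas 1 and 2(b) give a random k-subset S of J satisfying (3) for all balls. By (1) and (2), $Ef(S)=Z_{LP}(k)$. Thus c is exact.

Conversely, suppose that c is exact and U is an obstruction. Its size is even. Take $J=U$, $k=|U|/2$, and $y_j=1/2$ on U. For every $w\ge0$, some k-subset S of U satisfies $f(S)\le\sum_iw_ic(i,y)$. By the minimax theorem there is a random k-subset S of U with

$$E\,c(i,S)\le c(i,y)\qquad\text{for every }i\in I.\tag{4}$$

For $u\in U$, let $m_u>0$ be the distance from u to the nearest other point of U. Then

$$c(u,y)=m_u/2,\qquad E\,c(u,S)\ge m_u\Pr[u\notin S].$$

So $\Pr[u\in S]\ge1/2$. These probabilities sum to $|U|/2$, so they all equal 1/2.

It follows that $\Pr[S\cap D=\emptyset]\ge(1-y(D))^+$ for every ball D. Each ball equals $D(i,r)$ for some i and an interval of values of r of positive length. Hence (1), (2) and (4) force equality for every ball.

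In particular, S meets every edge of $P(U)$ with probability one. The expected size of the intersection is one, so S contains exactly one end of each edge. This is impossible on an odd cycle. On a claw it forces $|S|\in\{1,3\}$, whereas $k=2$.

For the test, form the incidence matrix of the at most $n^2$ balls. Claws are found by examining all sets of four points. A 0-1 matrix is *balanced* if no submatrix is the edge-vertex incidence matrix of an odd cycle. An odd ring with outsider z exists exactly when the rows with a zero in column z form an unbalanced matrix. Balancedness can be tested in polynomial time [9]. //

For example, suppose all balls are arcs of one circular ordering, as for paths, cycles and ultrametrics. Then $P(U)$ joins only consecutive points of U, and the matrix is exact. In a tree, any vertex together with three of its neighbors forms a claw.

We now measure the gap. From here on, a *network* is a connected graph G with positive edge lengths and nonnegative demands. Distances are shortest path lengths, and every vertex is a candidate. Put $Z_{IP}(k)=0$ for $k>n$.

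**Definition 2 :**

Let $\mathcal G$ be a minor-closed class of graphs. Let $t_{LP}(k)$ be the least $t\ge0$ such that

$$Z_{IP}(k'+t)\le Z_{LP}(k')$$

for every network on a graph in $\mathcal G$ and every $k'\le\min\{k,n\}$. It is infinite if no such t exists. Define $t_{LR}(k)$ in the same way from $Z_{LR}$.

A *path decomposition* of a graph is a sequence of vertex sets, called bags. Each vertex lies in a nonempty interval of bags, and each edge lies in some bag. The *pathwidth* pw is the least possible maximum bag size, minus one.

**Lemma 4 :**

For every nonempty set U of vertices there is a minor H of G, with vertex set U, in which every nonempty intersection of U with a ball is connected.

**Proof :**

Let $\sigma(x)$ be the point of U nearest to x, with ties broken by a fixed order. Every vertex on a shortest path from x to $\sigma(x)$ has the same image under $\sigma$. So the cells $\sigma^{-1}(u)$ are connected. Contract them to obtain H.

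Let $u\in U\cap D(i,r)$. Every x on a shortest path from i to u satisfies

$$c_{i\sigma(x)}\le c_{ix}+c_{x\sigma(x)}\le c_{ix}+c_{xu}\le r.$$

The image of this path is therefore a walk in H from $\sigma(i)$ to u that stays within the ball. //

**Lemma 5 :**

Let X be a fixed, possibly empty, set of vertices, and let k be an integer. Let T be a random nonempty set containing X, with $E|T|\le k$. Then G has a bipartite minor $\Gamma$, one side of which has at most k vertices, such that

$$Z_{IP}(k+\mathrm{pw}(\Gamma))\le Ef(T).$$

**Proof :**

We may assume $k<n$. Call a set admissible if it is nonempty and contains X. Let g be the lower convex envelope of the points $(|S|,f(S))$ for admissible S. It is nonincreasing, so $g(k)\le Ef(T)$.

Take the linear piece of g over $[k,k+1]$ and write its slope as $-\lambda$, with $\lambda\ge0$. Its endpoints give admissible sets A and B with $|A|\le k<|B|$. Both minimize

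$$L(S)=f(S)+\lambda|S|$$

among admissible sets. If $L^*$ is this minimum, then $g(k)=L^*-\lambda k$.

Put $K=A\cap B$, $A'=A\setminus K$ and $B'=B\setminus K$. Take H and $\sigma$ from Lemma 4 with $U=A\cup B$. Let $\Gamma$ have vertex set $A'\cup B'$ and the edges of H between $A'$ and $B'$.

Let $a_i$ be the smaller and $b_i$ the larger of $c(i,A)$ and $c(i,B)$. The ball $D(i,b_i)$ meets both A and B. By Lemma 4, it contains a point of K or both ends of an edge of $\Gamma$.

Consequently, for every vertex cover C of $\Gamma$, the set $K\cup C$ is admissible and $c(i,K\cup C)\le b_i$. If $\sigma(i)\in K\cup C$, this distance is $a_i$. For each vertex v of $\Gamma$, define

$$\delta_v=\sum_{i:\sigma(i)=v}w_i(b_i-a_i),\qquad \gamma_v=\lambda-\delta_v\le\lambda .$$

With $M=\sum_iw_ia_i+\sum_v\delta_v+\lambda|K|$, we obtain

$$L^*\le L(K\cup C)\le M+\gamma(C).\tag{5}$$

Both inequalities are equalities for $C=A'$, since $\sigma(i)\in B'$ implies $c(i,A)=b_i$. The same holds for $C=B'$.

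Let $p=\mathrm{pw}(\Gamma)$. If $|B|\le k+p$, the set B proves the lemma, because $f(B)\le g(k)$. So assume $|B|>k+p$.

Order the vertices $v_1,\dots,v_N$ of $\Gamma$ by the last bag containing them in an optimal path decomposition. For $0\le l\le N$, let $R=\{v_1,\dots,v_l\}$. Let Y be the set of neighbors of R outside R, and let W contain the remaining vertices. For $l\ge1$, every vertex of Y lies in the last bag containing $v_l$. Hence $|Y|\le p$.

No edge joins R to W, so both

$$C_l=Y\cup(A'\cap R)\cup(B'\cap W),\qquad \bar C_l=Y\cup(B'\cap R)\cup(A'\cap W)$$

are vertex covers. Moreover,

$$\gamma(C_l)+\gamma(\bar C_l)=\gamma(A')+\gamma(B')+\gamma(Y)\le2(L^*-M)+\lambda p.$$

By (5), $\gamma(\bar C_l)\ge L^*-M$. Applying (5) to $C_l$ now gives

$$L(K\cup C_l)\le L^*+\lambda p.$$

We have $C_0=B'$ and $C_N=A'$. In passing from $C_l$ to $C_{l+1}$, only $v_{l+1}$ can leave the cover. So $|K\cup C_l|=k+p$ for some l. This set costs at most $L^*+\lambda p-\lambda(k+p)=g(k)$. //

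The side $B'$ can be much larger than k. The next lemma shows that its size does not matter.

**Lemma 6 :**

Let $\Gamma\in\mathcal G$ be bipartite, with one side of size at most k. Then $\mathrm{pw}(\Gamma)\le k$. Further, with constants depending only on $\mathcal G$, its pathwidth is

- O(1) if $\mathcal G$ omits a forest;
- O(log k) if $\mathcal G$ omits a planar graph;
- O(√k) if $\mathcal G$ omits some graph.

**Proof :**

Call the sides $A'$ and $B'$, with $|A'|\le k$. The bags $A'\cup\{b\}$, for $b\in B'$, give the first assertion.

The other three bounds are known with k replaced by the total number of vertices. The first is in [19]. The second follows from bounded treewidth [20] and the third from the separator theorem [3]; see [6] for both deductions.

Suppose $\mathcal G$ omits some graph. Its simple members then have at most $\kappa$ edges per vertex, for a constant $\kappa$ [15]. Greedily assign pairs of neighbors to vertices of $B'$, one pair per vertex and never the same pair twice, until this is no longer possible. Let P be the set of vertices that receive a pair. The assigned pairs form a simple minor on $A'$, so $|P|\le\kappa k$.

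Take an optimal path decomposition of $\Gamma[A'\cup P]$, of width p. For each $b\in P$, fix one member of its pair and add it to every bag containing b. The result is a path decomposition with bags of size at most $2p+2$. Every assigned pair now lies in a bag.

If $b\in B'\setminus P$, every two of its neighbors form an assigned pair. Pairwise intersecting intervals have a common point, so some bag contains all its neighbors. Insert beside that bag a copy with b added. Doing this for every such b gives $\mathrm{pw}(\Gamma)\le2p+2$.

Since $|A'\cup P|\le(\kappa+1)k$, the bounds follow. //

For lower bounds we use one construction. Let $\Gamma$ be a connected bipartite graph with sides A and B, where $m=|B|-|A|>0$. Suppose that all degrees are at most 4, and that the degrees of the ends of every edge sum to at least 5.

Subdivide each edge by a midpoint and give all resulting edges unit length. Give demand 2 to each midpoint and demand $4-\deg v$ to each original vertex v. For a vertex set Q of $\Gamma$, put

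$$\mu(Q)=|Q\cap B|-|Q\cap A|,$$

and let $\partial Q$ be the set of edges of $\Gamma$ with exactly one end in Q.

**Lemma 7 :**

Let $k=|B|-\lfloor m/2\rfloor$ and $t\ge0$. If this network satisfies $Z_{IP}(k+t)\le Z_{LR}(k)$, there is a set Q with

$$|\partial Q|\le32t,\qquad |\mu(Q)-m/2|\le8t+\tfrac12 .$$

**Proof :**

As in the dual bound of [1], define $\rho_j=\sum_iw_i(2-c_{ij})^+$. At an original vertex, $\rho_j=8$. At the midpoint of an edge with degree sum s, $\rho_j=12-s\le7$.

For nonempty S, put

$$e_i=c(i,S)-2+\sum_{j\in S}(2-c_{ij})^+\ge0.$$

Then

$$\Delta(S):=f(S)+8|S|-2\sum_iw_i=\sum_{j\in S}(8-\rho_j)+\sum_iw_ie_i.\tag{6}$$

Every term on the right is nonnegative, and every term vanishes for $S=A$ and for $S=B$. Hence $Z_{LR}(k)=2\sum_iw_i-8k$. The hypothesis gives a set S with $k\le|S|\le k+t$ and $\Delta(S)\le8t$.

Let $Q=(A\cap S)\cup(B\setminus S)$, and let z be the number of midpoints in S. By (6), $z\le8t$. Since $|S|=|B|-\mu(Q)+z$, the second inequality follows.

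An edge belongs to $\partial Q$ exactly when S contains both or neither of its ends. In the first case its midpoint i has $e_i\ge1$. In the second case $c(i,S)\ge3$, and again $e_i\ge1$, unless S contains the midpoint of this edge or of an adjacent edge.

A midpoint in S with degree sum s accounts for at most $s-1\le4(s-4)$ such exceptions, and it contributes $s-4$ to (6). Thus $|\partial Q|\le4\Delta(S)\le32t$. //

**Theorem 8 :**

Let $\mathcal G$ be minor-closed.

(a) If it omits a forest, then $t_{LR}(k)=O(1)$.

(b) If it contains all forests and omits a planar graph, then $t_{LR}(k)=\Theta(\log k)$.

(c) If it contains all planar graphs and omits some graph, then $t_{LR}(k)=\Theta(\sqrt k)$.

(d) If it contains all graphs, then $t_{LR}(k)=\Theta(k)$.

The lower bounds hold with unit lengths and demands in $\{0,1,2,3\}$.

**Proof :**

For the upper bounds, apply Lemma 5 with $X=\emptyset$ and $Ef(T)=Z_{LR}(k)$, and then apply Lemma 6.

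Since $t_{LR}$ is nondecreasing, it suffices to prove each lower bound along a sequence of sizes with bounded consecutive ratios. In each construction, let t and Q be as in Lemma 7.

*Lower bound in (b).* We first show that, for every integer h, a signed sum of at most q powers of 3 has distance at least $3^{h-q}/2$ from the set $3^h(\mathbb Z+\frac12)$. This is clear for $q=0$.

For $q\ge1$, cancel opposite terms, combine triples of equal terms, and discard terms of magnitude at least $3^h$. If a term $\pm3^{h-1}$ remains, remove it and apply induction, using

$$3^h(\mathbb Z+\tfrac12)\mp3^{h-1}\subseteq3^{h-1}(\mathbb Z+\tfrac12).$$

Otherwise the sum has magnitude at most $2\sum_{l\le h-2}3^l\le3^{h-1}$. Its distance from the set is then at least $3^{h-1}/2$, which proves the claim.

Let $\Gamma$ be the complete ternary tree with $h\ge3$ levels, with its leaves in B. A full subtree with l levels has $\mu$-value $(3^l-(-1)^l)/4$. In particular, $|4m-3^h|=1$.

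The indicator of Q is a signed sum of the indicators of the subtrees below the edges of $\partial Q$, plus possibly the indicator of the whole tree. Hence, modulo $3^h$, the number $4\mu(Q)$ is within $32t+1$ of a signed sum of at most $32t$ powers of 3. It is also within $32t+5/2$ of $3^h/2$. The claim gives

$$3^{h-32t}\le128t+7.$$

Thus $t=\Omega(h)$, while $k<3^h$.

*Lower bounds in (c) and (d).* Let F be a connected graph on N vertices with all degrees 3 or 4. Obtain $\Gamma$ by subdividing every edge once, so that $A=V(F)$ and $B=E(F)$. Then $k\le2N$. Put

$$\nu(v)=\tfrac12\deg v-1\in\{\tfrac12,1\},\qquad\text{so that}\qquad m=\nu(A)\ge N/2.$$

Let $Q_0=Q\cap A$. Counting edges of $\Gamma$ gives

$$\Bigl|\sum_{v\in Q_0}\deg v-2|Q\cap B|\Bigr|\le|\partial Q|.$$

Hence $|\nu(Q_0)-\mu(Q)|\le16t$, and so $|\nu(Q_0)-m/2|\le24t+\frac12$.

If $24t+\frac12>N/8$, then $t=\Omega(N)$ and we are done. Otherwise both $Q_0$ and its complement in F have at least $N/8$ vertices. At most $32t$ edges of F join them, since each such edge contains an edge of $\partial Q$.

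For (c), let F be the $a\times a$ cylindrical grid, which is planar. Suppose fewer than $a/3$ edges are cut. Then fewer than $a/3$ rows and fewer than $a/3$ columns meet both sides. The other rows and columns all lie on the same side, because every row meets every column. The opposite side has fewer than $a^2/9<N/8$ vertices, a contradiction. So $32t\ge a/3$.

For (d), let F be a cubic expander. Every such cut then has $\Omega(N)$ edges. //

We now return to the linear program. Call a cycle *long* if it has at least four edges.

**Theorem 9 :**

Let $\mathcal G$ be minor-closed.

(a) If its connected members contain arbitrarily many vertex-disjoint long cycles, then $t_{LP}(k)\ge\lfloor k/4\rfloor$.

(b) Otherwise, $t_{LP}(k)=\Theta(\log k)$ if $\mathcal G$ contains all forests, and $t_{LP}(k)=O(1)$ if it does not.

**Proof :**

For (a), take a connected member with $3q$ disjoint long cycles. Mark four vertices on each cycle, and choose lengths so that the four arcs between them each have length 1. Give all other edges length 2. Marked vertices have demand 1, and the others have demand 0. Setting $y_j=1/3$ at marked vertices gives $Z_{LP}(4q)\le8q$.

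A cycle containing r medians contributes at least $6-2r$ to the cost. For $r=0$ it contributes at least 8, and for $r=1$ it contributes 4. For $r=2$, either one median serves two opposite marked vertices, or each serves two consecutive ones. In both cases the contribution is at least 2. For $r\ge3$ there is nothing to prove. Therefore

$$Z_{IP}(4q+t)\ge18q-2(4q+t)=10q-2t,$$

and $t\ge q$ is necessary.

For (b), we use the Erdős–Pósa theorem for planar minors [20], applied to the 4-cycle. It states that if a graph has a bounded number of disjoint long cycles, then a set X of bounded size meets all its long cycles.

Every block of $G-X$ has at most three vertices. Replace each triangle by a three-edge star with the same distances between its corners, contracting any edge of length zero. This produces a forest with the same distances as $G-X$.

Let $\mathcal D$ consist of the balls $D(i,r)$ with $r<c(i,X)$, where $c(i,\emptyset)=\infty$. These are balls of $G-X$. Given a set U, apply Lemma 4 to its points in each tree of the forest. The resulting minors are trees. Their proper two-colorings give a split of U for $\mathcal D$, with points of X placed arbitrarily.

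Apply Lemma 2(a) to a rational optimal y, and put $T=S\cup X$. This set is nonempty, since $I\in\mathcal D$ when X is empty. By (1), (2) and (3),

$$E|T|\le k+|X|,\qquad Ef(T)\le Z_{LP}(k).$$

The class omits a sufficiently large planar grid. Lemmas 5 and 6, with $k+|X|$ in place of k, now give both upper bounds.

On a tree we may take $X=\emptyset$. This recovers Kolen's theorem [13] in the form $Z_{LP}=Z_{LR}$. The trees of Theorem 8(b) therefore give the logarithmic lower bound. //

Ahn [1] constructed unit trees whose relative gap approaches 1/2 for a suitably chosen k. Our last result shows that on any one unit tree, only a few values of k can have a substantial gap.

**Proposition 10 :**

Consider a network on $n\ge2$ vertices with unit lengths and unit demands, and let $0<\varepsilon\le1$.

(a) On a tree, $Z_{IP}(k)\le(1+\varepsilon)Z_{LP}(k)$ for all but $O(\varepsilon^{-1}\log^2n)$ values of k.

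(b) On a graph excluding a fixed minor, $Z_{IP}(k)\le(1+\varepsilon)Z_{LR}(k)$ for all but $O(\varepsilon^{-1}\sqrt n\log n)$ values of k.

**Proof :**

Let $p=\mathrm{pw}(G)$. Taking minors does not increase pathwidth, so Lemma 5 gives $Z_{IP}(k)\le Z_{LR}(k-p)$ for $k>p$.

If $p<k<n$ and $Z_{IP}(k)>(1+\varepsilon)Z_{LR}(k)$, then $Z_{LR}$ falls by a factor greater than $1+\varepsilon$ between $k-p$ and k. On $1\le k<n$ this function is nonincreasing and lies between 1 and $n^2$. So each residue class modulo p contains at most $2\ln n/\ln(1+\varepsilon)$ such values of k. There is no gap at $k=n$.

The total number of exceptions is thus $O(p\,\varepsilon^{-1}\log n)$. On trees, $p=O(\log n)$ and $Z_{LR}=Z_{LP}$. With a fixed excluded minor, $p=O(\sqrt n)$. //
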